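# The Computational Cost of Clustering Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of bandits lets users with the same preferences share data. The existing algorithms for preference feedback find the clusters by fitting a separate model to each user, so their regret bounds charge every user the price of learning alone. We study when an efficient algorithm can avoid this price for general reward classes, and prove three results. (1) Every single-user learner that works through statistical queries, as gradient descent does, can be made collaborative. If the learner has complexity $D$ and accuracy $\varepsilon$, and there are $m$ clusters, then $(mD/\varepsilon)^{O(\log m)}$ users and running time give a per-user regret that depends only logarithmically on $D$. No gap between clusters and no item regularity is needed. (2) This exponent is optimal up to a $\log\log$ factor if learning parity with noise is subexponentially hard. With fewer users, no efficient algorithm does substantially better than ignoring the other users. This holds for one-hidden-layer networks, uniformly random arms and well-separated clusters. (3) Statistical queries cannot be replaced by a regression oracle: with only two clusters, collaboration saves an oracle-efficient algorithm at most a logarithmic factor.

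## 1. Introduction

A contextual bandit algorithm recommends items and learns from the feedback it receives. When a system serves many users, most of them supply far too little feedback to fit a rich reward model. *Clustering of bandits* (Gentile et al., 2014) addresses this by assuming that the $u$ users form $m\ll u$ unknown clusters, each with a single reward function.

Wang et al. (2025) brought this idea to *dueling* feedback, in which a user reports which of two items is better. They treat linear and neural rewards. Both of their regret bounds contain a clustering term of order $u\cdot(\text{model dimension})\cdot\log T$, multiplied by inverse gap, eigenvalue and link-slope parameters. The term arises because each user's model must be estimated from that user's own comparisons before the clusters are correct. These bounds therefore say nothing until a typical user has enough data to learn alone.

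Statistically this wait is unnecessary, since a cluster label is only $\log m$ bits. Computationally there is a circularity: the labels are easy to find given the models, and the models are easy to fit given the labels. For linear rewards, spectral methods break the circle (Kong et al., 2020; Jain et al., 2024). We ask whether it can be broken in general.

> *Suppose a reward class can be learned efficiently from one user with much data. Can it be learned efficiently from many clustered users with little data each?*

Our first result (Sec. 4.1) says yes for every statistical query learner, at a cost that is polynomial for fixed $m$ and quasi-polynomial in general. The algorithm collects $O(\log m)$ comparisons per user. This is in general too few to identify the clusters, so it instead builds a short list of executions of the single-user learner. For each sizeable cluster, one of these executions is valid.

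Our second result (Sec. 4.2) shows that the quasi-polynomial cost is necessary. We give a class of one-hidden-layer networks that one user learns efficiently from $\widetilde O(S)$ comparisons. Under a standard cryptographic assumption, no efficient algorithm beats random play while each user has at most $S^{0.99}$ comparisons, unless there are $S^{\Omega(\log m/\log\log S)}$ users. In this regime, fitting a separate model to each user is essentially optimal.

Our third result (Sec. 4.3) is unconditional. A regression oracle, the usual abstraction of model training in contextual bandits, does not support collaboration even between two clusters.

## 2. Problem Setting

We use the protocol of Wang et al. (2025). We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix.

**Clustering Structure.** The users $[u]$ are partitioned into unknown clusters $C_1,\dots,C_m$, some of which may be empty. The bound $m\ge2$ is known. Users in $C_j$ share an unknown reward function $f^j:\mathcal X\to[-1,1]$. We write $f_i$ for the function of user $i$, and $\pi_j=|C_j|/u$.

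**Modeling Preference Feedback.** In round $t\in[T]$, a user $i_t$ arrives with a slate $\mathcal X_t$ of $K\ge2$ arms. The agent chooses $x_{t,1},x_{t,2}\in\mathcal X_t$, possibly equal. It observes $y_t\in\{\pm1\}$ with
$$\mathbb P(y_t=1)=\mu\big(f_{i_t}(x_{t,1})-f_{i_t}(x_{t,2})\big),\qquad \mu(z)=\frac1{1+e^{-z}}.$$
With $x_t^*$ the best arm of $\mathcal X_t$ for user $i_t$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T r_t,\qquad r_t=2f_{i_t}(x_t^*)-f_{i_t}(x_{t,1})-f_{i_t}(x_{t,2}).$$

**Assumption 2.1 (Uniform User Arrival).** The users $i_t$ are independent and uniform on $[u]$.

**Assumption 2.2 (Stochastic Slates).** The slate of a user in $C_j$ is drawn afresh from an unknown distribution $\rho_j$.

**Remark 1.** Our upper bound assumes no gap between clusters and no eigenvalue condition on $\rho_j$. Our lower bounds use one known distribution for all clusters.

### 2.1 Single-User Learners

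A *random duel* $\xi$ consists of a slate, a uniformly random ordered pair of distinct positions in it, and the outcome of that comparison. Let $P_j$ be its law in cluster $j$, and write $P_j\psi=\mathbb E_{\xi\sim P_j}\psi(\xi)$. We use the statistical query model of Kearns (1998).

**Definition 2.3.** A *$(D,\varepsilon)$-learner* is a deterministic algorithm $\mathcal A$ that adaptively asks queries $\psi$, which are functions of $\xi$ with values in $[-1,1]$. It outputs a policy $h$ that selects an arm from each slate. We require two properties.

1. Whatever answers it receives, $\mathcal A$ stops within $D$ steps, and its queries and output can be evaluated in time $D$.
2. For each $j$, if every query $\psi$ is answered within $1/D$ of $P_j\psi$, then
$$\mathbb E_{X\sim\rho_j}\Big[\max_{x\in X}f^j(x)-f^j(h(X))\Big]\le\varepsilon .$$

Each coordinate of a bounded population gradient is a query. The definition therefore covers any gradient-based training procedure that succeeds despite small errors in its gradients, inside or outside the kernel regime (see Abbe et al., 2021).

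### 2.2 Learning Parity with Noise

For $s\in\{0,1\}^d$, let $\chi_s(a)=(-1)^{\langle s,a\rangle}$. A *noisy parity sample* for $s$ is a pair $(a,z)$, where $a$ is uniform on $\{0,1\}^d$ and $z$ is $\chi_s(a)$ flipped with probability $1/4$. In a *null sample*, $z$ is an independent uniform sign.

Learning parity with noise (LPN) is *$t(d)$-hard* if circuits of size $t(d)$ have advantage $o(1)$ in distinguishing a stream of null samples from a stream of samples for a uniformly random $s$. The best known algorithms take time $2^{O(d/\log d)}$ (Blum et al., 2003).

## 3. Algorithm

### 3.1 Collaboration by Simulation (CoSim)

Algorithm 1 uses a $(D,\varepsilon)$-learner $\mathcal A$ as a black box. Set
$$\alpha=\frac{\varepsilon}{m},\qquad \lambda=\frac{\alpha}{9D^2},\qquad \eta=\frac1{4D},\qquad k=\lceil 60\ln(2m)\rceil .$$
Cluster $j$ is *large* if $\pi_j\ge\alpha$.

The algorithm maintains a sequence of queries $\psi_1,\dots,\psi_p$, called *probes*. The *signature* of cluster $j$ is
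$$v_j=(P_j\psi_1,\dots,P_j\psi_p)\in[-1,1]^p .$$
An *$\eta$-list* is a finite subset of $\mathbb R^p$ that has a point within distance $\eta$ of the signature of every large cluster.

> **Algorithm 1: CoSim**
>
> 1. Play random duels until every user has answered $4k$ of them. Store the first $4k$ of each user.
> 2. Start with no probes.
> 3. Compute an $\eta$-list $\mathcal L$ (Sec. 3.2). For $p=0$ it is the single point of $\mathbb R^0$.
> 4. Run one copy of $\mathcal A$ for each $c\in\mathcal L$, in lockstep. When copy $c$ asks $\psi$, find the minimizer $w$ of the function $\widehat F_\psi$ in (1).
> 5. If $\widehat F_\psi(w)\le2\lambda$, answer $\langle w,c\rangle$. Otherwise append $\psi$ to the probes, discard all copies, and return to Line 3.
> 6. When all copies have stopped, let $\mathcal H$ be the set of their output policies.
> 7. From now on, run a separate instance of EXP4 with experts $\mathcal H$ for each user. Draw both arms independently from its distribution, and give it the loss $(1-y_t)/2$ for the first arm.

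**Estimating Moments (Line 1).** The duels of one user are independent. Hence the average of $\psi(\xi_1)\psi'(\xi_2)$ over users estimates $\sum_j\pi_j(P_j\psi)(P_j\psi')$. Longer products estimate moments of order up to $4k$. No cluster labels are needed.

**Answering Queries (Lines 4–5).** The algorithm tries to predict the answer to $\psi$ linearly from the signature, for all clusters at once. Let $G=\sum_j\pi_j(v_j,P_j\psi)(v_j,P_j\psi)^\top$. Let $\widehat G$ be a symmetric estimate with $\|\widehat G-G\|\le\lambda/4$, and define
$$\widehat F_\psi(w)=(w,-1)^\top\widehat G\,(w,-1)+\lambda\|w\|^2. \tag{1}$$
This is a strictly convex quadratic. If the prediction fails, $\psi$ reveals a new direction among the $m$ clusters. This can happen only about $m$ times, up to a logarithmic factor.

**Arm Recommendation (Lines 6–7).** The set $\mathcal H$ contains a good policy for each large cluster. A user only has to find it, at a cost that grows with $\log|\mathcal H|$.

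### 3.2 Computing the List

We give two methods, with full details in Lemma A.3.

**Grid lists.** Estimate the span of the signatures from second moments, and place a grid on it. This needs few users, but the list is exponential in $m$.

**Pruned lists.** Take any $m+1$ candidate points whose pairwise distances are comparable. Moments of order $O(\log m)$ single out one candidate that is not close to the signature of any large cluster (Lemma A.2). We delete such candidates at every scale, until each ball can be covered by $m$ balls of half its radius. The remaining candidates then have a net of size $(p/\eta)^{O(\log m)}$.

## 4. Theoretical Analysis

### 4.1 Statistical Query Learners Can Collaborate

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $\mathcal A$ be a $(D,\varepsilon)$-learner with $0<\varepsilon\le1/2$, and put $\Lambda=mD/\varepsilon$. For a sufficiently large absolute constant $C$, suppose that one of the following holds:*

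*(i) $u\ge\Lambda^{C\log m}$ and CoSim uses pruned lists. In this case put $\ell=\log m$.*

*(ii) $u\ge\Lambda^{C}$ and CoSim uses grid lists. In this case put $\ell=m$.*

*Then CoSim takes time $K\Lambda^{O(\ell)}$ per round, and*
$$R_T=O\Big(u\log u+\sqrt{KuT\,\ell\log\Lambda}+\varepsilon T\Big).$$

The proof is in Appendix A. With $n=T/u$ rounds per user, case (i) gives per-user regret $\widetilde O(\sqrt{Kn})+O(\varepsilon n)$. Once there are enough users, the complexity of the class enters the regret only through $\log D$. Recommendations become useful after $\widetilde O(K)$ comparisons per user, however many a lone user would need.

This guarantee concerns many users with short histories. For fixed $u$ and $T\to\infty$, the bounds of Wang et al. (2025) are better under their gap assumption.

### 4.2 Quasi-Polynomially Many Users Are Necessary

Let $K=2$, and let the arms be independent and uniform on $\{0,1\}^d$. For $\tau=S^{-1/2}$, let $\mathcal F_{d,S}$ consist of the functions
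$$f_\theta(x)=\tfrac1{16}(-1)^{\langle\theta,x\rangle}+\tau\langle\theta,x\rangle,\qquad \theta\in\{0,1\}^d,\quad\|\theta\|_1\ge3 .$$
Each is a function of the single integer $\langle\theta,x\rangle$, so it is a ReLU network with one hidden layer of width $O(d)$. Asymptotic statements in this subsection refer to $S\to\infty$.

**Proposition 4.2.** *If $d\le S^{1/10}$, then $\mathcal F_{d,S}$ has an $(O(\sqrt S),0)$-learner. Polynomial-time algorithms achieve regret*

- *$O(uS\log(dT))$ without any collaboration;*
- *$O(mS\log(dT))$ if the partition is known;*
- *$O(u\log(mT))$ if the $m$ reward functions are known but the partition is not.*

So each half of the problem is easy given the other, and the clusters are well separated. When neither half is given, the first bound is essentially the best possible.

**Theorem 4.3.** *Fix $\nu\in(0,1)$, and consider either of the following settings.*

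*(a) LPN is $d^{b}$-hard for every constant $b$. Fix any $C\ge1$. Let $m=\lfloor S^{\nu/10}\rfloor$ and $u\le S^C$, and allow the algorithm time $S^{O(1)}$ per round.*

*(b) LPN is $2^{d^c}$-hard for some $c\in(0,1)$. Let $(\log S)^{4/c}\le m\le S^{\nu/10}$ and*
$$u\le S^{\,c'\log m/\log\log S},$$
*where $c'>0$ depends only on $c$ and $\nu$. Allow the algorithm time $S^{O(\log S)}$ per round.*

*In both settings there is a dimension $d\le S^{1/10}$ with the following property. For every such algorithm and every $T$, some instance with at most $m$ clusters and rewards in $\mathcal F_{d,S}$ has*
$$R_T\ \ge\ \frac{1-o(1)}{16}\,\min\{T,\ uS^{1-\nu}\}.$$

The proofs are in Appendix B. Uniformly random play has regret $(1+o(1))T/16$. An efficient algorithm thus gains nothing over random play until each user has almost enough data to learn alone. The theorem places no restriction on the form of the algorithm or of its hypotheses.

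Part (a) excludes a version of Theorem 4.1 in which both the time and the number of users are polynomial in $m$ and $D$. Part (b) and Theorem 4.1(i), applied with $\varepsilon=1/S$, locate the number of users at which efficient collaboration becomes possible for this class. It lies between
$$S^{\Omega(\log m/\log\log S)}\qquad\text{and}\qquad S^{O(\log m)}.$$

The hard population is a random coset of a linear code. The weak linear term leaks a user's parameter, and this leak makes the class learnable. A short history, however, leaks only a few coordinates, and any few coordinates are uniform across the population. The parity term would tell users apart, but it cannot be read without the parameter.

### 4.3 Regression Oracles Do Not Suffice

Let the slate be $\{(\omega,+),(\omega,-)\}$, with $\omega$ uniform on $[W]$. A table $g\in\{\pm1\}^W$ defines the reward $f_g(\omega,\pm)=\pm g(\omega)/2$.

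An *oracle* for a class $\mathcal G$ of tables receives arbitrary losses $L_\omega:\{\pm1\}\to\mathbb R$. It returns a minimizer over $\mathcal G$ of $\sum_\omega L_\omega(g(\omega))$, breaking ties in a fixed order. This covers weighted least squares, cost-sensitive classification, and maximum likelihood on any weighted or relabelled set of duels.

**Theorem 4.4.** *Let $W=50T^2$ and $N=\lceil6T/u+\log_2(100u)\rceil$. Consider an algorithm with unlimited running time that accesses $\mathcal G$ only through at most $Q\ge1$ oracle calls. If*
$$\ln M\ge2N\ln(400Q),$$
*then there are a class of at most $M+2$ tables and an instance with at most two clusters, with opposite rewards, for which $R_T\ge0.9\,T$.*

The proof is in Appendix C. By Hoeffding's inequality and a union bound, a lone user learns 99% of its table from $O(\log M)$ duels and one oracle call. By the theorem, whenever $\log u\ll\log M/\log Q$, each user still needs $\Omega(\log M/\log Q)$ rounds. For polynomial $Q$, collaboration saves at most a logarithmic factor.

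## 5. Related Work

### 5.1 Clustering of Bandits

Gentile et al. (2014) introduced graph-based clustering of linear bandits, and Li et al. (2025) weakened its assumptions on contexts. Ban et al. (2024) and Wang et al. (2025) study neural rewards in the kernel regime. Gains from collaboration that do not require a full model for each user are known for tabular rewards (Kwon et al., 2022; Pal et al., 2023; Lu & Zhang, 2026) and for linear rewards (Hu et al., 2021). These methods rely on the particular form of the class. We are not aware of an earlier reduction that applies to all statistical query learners.

### 5.2 Dueling Bandits and Oracles

Line 7 adapts the sparring use of EXP4 (Auer et al., 2002) by Dudík et al. (2015). Regression oracles are a standard route to efficient contextual bandits (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2022) and dueling bandits (Saha & Krishnamurthy, 2022). Hazan & Koren (2016) proved oracle lower bounds for adversarial online learning. The instances of Theorem 4.4 are stochastic.

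### 5.3 Learning Mixtures from Small Batches

Estimating a shared subspace from products of one user's observations is due to earlier work, including Kong et al. (2020) and Kwon et al. (2022). Jain et al. (2024) use such subspaces to run gradient descent for mixed linear regression, with the help of some larger batches. Identifying $m$ components requires batches of size $2m-1$ in general (Rabani et al., 2014), which is why we compute lists.

The idea of confining latent parameters by low-degree polynomials that nearly vanish on them is from Diakonikolas & Kane (2020). Their covers lead to the exponent $O(\log^2m)$. Our deletion argument gives $O(\log m)$.

Deng & Qiao (2024) show that empirical risk minimization over clustered hypotheses is NP-hard, which leaves other algorithms open. Our proof of Theorem 4.3 builds on three known ideas: parities made learnable by a weak low-degree signal (Malach et al., 2021), mixtures that match low-order moments (Chen & Moitra, 2019), and affine manipulation of LPN secrets (Applebaum et al., 2009).

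## 6. Conclusion

For classes learnable by statistical queries, the worst-case cost of not knowing the clusters is quasi-polynomial, with an exponent close to $\log m$. Below that cost, and for algorithms limited to a regression oracle, a user can be forced to pay nearly the full price of learning alone.

Some questions remain. The exponents in Theorems 4.1 and 4.3 differ by a factor of $\log\log S$. The constant $C$ in Theorem 4.1 is large, and we make no claim of practicality. Our lower bounds use non-linear rewards, so they do not settle the complexity of linear rewards with adversarial slates.

## A. Proof of Theorem 4.1

We first show how the stored duels supply the estimates. A *statistic* is a function $Z$ of $4k$ duels with a known bound $|Z|\le B$. Its *mean* is $\sum_j\pi_j\mathbb E_{P_j^{\otimes4k}}Z$.

**Lemma A.1.** *Suppose at most $Q$ statistics are requested in at most $Q_0$ stages, and the requests of each stage depend only on earlier answers. Let $0<\delta\le1$. If $u\ge C_0Q_0m^2\delta^{-2}\log(mQ/\varepsilon)$ for a large constant $C_0$, then with probability at least $1-\varepsilon$ every mean can be estimated within $\delta B$.*

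*Proof.* Choose $Q_0$ disjoint random groups, each of $\Theta(m^2\delta^{-2}\log(mQ/\varepsilon))$ users. Answer each stage by averaging over its own group.

By Hoeffding's inequality for sampling without replacement, with probability at least $1-\varepsilon/2$, the frequency of every cluster $j$ in every group is within $\delta/(2m)$ of $\pi_j$. Condition on such groups. Each average then has bias at most $\delta B/2$.

The duels of a group are independent across users and independent of that stage's requests. Hoeffding's inequality and a union bound show that all deviations are at most $\delta B/2$, with probability at least $1-\varepsilon/2$. ∎

The next three lemmas assume that all estimates have the stated accuracy. Lemma A.2 also applies to signatures restricted to a subset of the coordinates.

**Lemma A.2 (Deletion).** *Let $c_0,\dots,c_m\in[-1,1]^p$ have pairwise distances in $[\sigma/2,2\sigma]$. Put $\zeta=\alpha4^{-k}/(10(m+1))$. There are $(m+1)^2$ statistics, each bounded by $(1+p/\sigma^2)^{2k}$, with the following property. Given their means to accuracy $\zeta/(m+1)$, one can find an index $a$ such that no large cluster has $\|v_j-c_a\|\le\sigma/10$.*

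*Proof.* Define
$$q_a(v)=\Big(1-\frac{\|v-c_a\|^2}{9\sigma^2}\Big)^k,\qquad \Gamma_{ab}=\sum_j\pi_j\,q_a(v_j)\,q_b(v_j).$$
Let $\Psi=(\psi_1,\dots,\psi_p)$. For independent $\xi,\xi'\sim P_j$, the inner product $\langle\Psi(\xi)-c,\Psi(\xi')-c\rangle$ has expectation $\|v_j-c\|^2$ and absolute value at most $4p$. Using a separate pair of duels for each of the $2k$ factors gives a statistic with mean $\Gamma_{ab}$ and the stated bound. We thus obtain a symmetric $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma\|\le\zeta$.

The matrix $\Gamma$ has order $m+1$ and rank at most $m$. Hence a unit eigenvector $e$ for the least eigenvalue of $\widehat\Gamma$ satisfies $e^\top\Gamma e\le2\zeta$. Return an index $a$ that maximizes $|e_a|$.

Suppose a large cluster has $\|v_j-c_a\|\le\sigma/10$. Then $q_a(v_j)\ge(899/900)^k\ge2^{-k}$. For $b\ne a$, the distance $\|v_j-c_b\|$ lies in $[0.4\sigma,2.1\sigma]$, so
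$$0\le \frac{q_b(v_j)}{q_a(v_j)}\le\Big(\frac{884}{899}\Big)^k\le e^{-k/60}\le\frac1{2m}.$$
Therefore $|\sum_be_bq_b(v_j)|\ge|e_a|q_a(v_j)/2$. Since $e_a^2\ge1/(m+1)$,
$$e^\top\Gamma e\ \ge\ \pi_j\Big(\sum_be_bq_b(v_j)\Big)^2\ \ge\ \frac{\alpha4^{-k}}{4(m+1)}\ >\ 2\zeta .$$
This is a contradiction. ∎

**Lemma A.3 (Lists).** *Let $1\le p\le\Lambda^{O(1)}$. An $\eta$-list can be computed in either of two ways.*

*(i) Pruned: the list size, time, number of stages and inverse accuracy $1/\delta$ are all $\Lambda^{O(\log m)}$.*

*(ii) Grid: the list size and time are $\Lambda^{O(m)}$, with one stage and $1/\delta=\Lambda^{O(1)}$.*

*Proof.* (i) We first show how to prune an $\eta'$-list $\mathcal L$, where $\eta'\le1$. The list lies in the cube over some subset of the coordinates. Process pairs $(\mathcal S,\sigma)$ with $\operatorname{diam}\mathcal S\le2\sigma$ recursively, starting from $(\mathcal L,\sqrt p)$.

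- If $\sigma<10\eta'$, output one point of $\mathcal S$.
- Otherwise, greedily choose a maximal subset of $\mathcal S$ with pairwise distances at least $\sigma/2$.
- If this subset has more than $m$ points, apply Lemma A.2 to $m+1$ of them. Delete the returned point from $\mathcal L$ and restart the pruning.
- If it has at most $m$ points, partition $\mathcal S$ by nearest chosen point. Each part has diameter at most $\sigma$. Process the parts with parameter $\sigma/2$.

Deletions occur only when $\sigma/10\ge\eta'$, so $\mathcal L$ remains an $\eta'$-list. There are at most $|\mathcal L|$ restarts. In the final pass, the recursion tree has branching at most $m$ and depth at most $\log_2(\sqrt p/\eta')$. Each leaf has diameter less than $20\eta'$. The output is therefore a $21\eta'$-list of size at most $(\sqrt p/\eta')^{\log_2m}$.

Now put $\eta_0=30^{-\lceil\log_2p\rceil}\eta$, which is $\Lambda^{-O(1)}$. A grid of $O(1/\eta_0)$ points is an $\eta_0$-list for a single coordinate. Merge blocks of coordinates in pairs, taking the product of their lists and pruning it. An unpaired block is carried to the next level. Each level multiplies the error by at most $21\sqrt2<30$, so $\lceil\log_2p\rceil$ levels give an $\eta$-list.

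Every list, including each product, has size $\Lambda^{O(\log m)}$. Every use of Lemma A.2 has $\sigma\ge\eta_0$, so it needs only $\delta=\Lambda^{-O(k)}$. Since $k=O(\log m)$, this proves (i).

(ii) Estimate $\sum_j\pi_jv_jv_j^\top$ within $\alpha\eta^2/8$ in operator norm. Let $V$ be spanned by the top $\min\{m,p\}$ eigenvectors of the estimate. The true matrix has rank at most $m$, so every unit vector $e\perp V$ has $\sum_j\pi_j\langle e,v_j\rangle^2\le\alpha\eta^2/4$. The signature of each large cluster is thus within $\eta/2$ of $V$. Output a grid that is an $\eta/2$-net of the ball of radius $\sqrt p$ in $V$. It has size $(mp/\eta)^{O(m)}$. ∎

**Lemma A.4 (Simulation).** *CoSim adds $O(m\log\Lambda)$ probes. At Line 6, for every large cluster $j$, some copy of $\mathcal A$ has received only answers within $1/D$ of the true values $P_j\psi$.*

*Proof.* Let $J(w)=\sum_j\pi_j(P_j\psi-\langle w,v_j\rangle)^2$. By (1),
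$$\big|\widehat F_\psi(w)-J(w)-\lambda\|w\|^2\big|\le\tfrac\lambda4(1+\|w\|^2). \tag{2}$$

Suppose $\psi$ is answered. Then (2) gives $J(w)+\frac34\lambda\|w\|^2\le\frac94\lambda$, so $J(w)\le\frac94\lambda$ and $\|w\|\le\sqrt3$. For a large cluster $j$, fix $c\in\mathcal L$ with $\|c-v_j\|\le\eta$. Then
$$|P_j\psi-\langle w,c\rangle|\le\sqrt{\frac{9\lambda}{4\alpha}}+\sqrt3\,\eta\le\frac1D .$$
This holds for every answer given to copy $c$, which proves the second claim.

Suppose instead that $\psi$ becomes a probe. Then (2) gives $J(w)+\frac54\lambda\|w\|^2\ge\frac74\lambda$ for all $w$. Hence $\min_w\{J(w)+\lambda\|w\|^2\}\ge\lambda$. Let $G_p=\sum_j\pi_jv_jv_j^\top$ for the first $p$ probes. By the Schur complement formula,
$$\frac{\det(I+G_{p+1}/\lambda)}{\det(I+G_p/\lambda)}=1+\frac1\lambda\min_w\{J(w)+\lambda\|w\|^2\}\ge2 .$$
The matrix $G_p$ has rank at most $m$ and trace at most $p$. So $2^p\le(1+p/\lambda)^m$, which gives $p=O(m\log\Lambda)$. ∎

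**Proof of Theorem 4.1.** *Resources.* As long as the estimates are accurate, Lemma A.4 bounds the number of passes through Line 3 by $O(m\log\Lambda)$. Each pass computes one list and then uses at most $D$ stages in Line 4, because the copies run in lockstep. Those stages need $\delta=\lambda/(4(p+1))$.

In case (i), the quantities $Q$, $Q_0$ and $1/\delta$ of Lemma A.1 are therefore $\Lambda^{O(\log m)}$. In case (ii), $Q_0$ and $1/\delta$ are $\Lambda^{O(1)}$, and $\log Q=O(m\log\Lambda)$. If one of these budgets is exceeded or a list becomes empty, the algorithm stops computing and plays arbitrarily. The bound on the running time follows.

By Lemma A.1, all estimates are accurate with probability at least $1-\varepsilon$. On that event, $|\mathcal H|\le\Lambda^{O(\ell)}$, and Lemma A.4 shows that $\mathcal H$ contains an $\varepsilon$-optimal policy for every large cluster.

*Regret.* We always have $r_t\le4$. By a Chernoff bound and a union bound, Line 1 lasts $O(u(k+\log u))=O(u\log u)$ rounds in expectation. Inaccurate estimates cost at most $4\varepsilon T$. Clusters that are not large have total weight at most $\varepsilon$, and also cost at most $4\varepsilon T$.

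For the remaining rounds we use the guarantee of EXP4 with a decreasing learning rate (Bubeck & Cesa-Bianchi, 2012, Theorem 4.2). For losses in $[0,1]$ that may depend on the past, its expected loss over $n$ rounds exceeds that of any fixed expert by at most $2\sqrt{nK\ln|\mathcal H|}$.

Condition on the arrivals and on $\mathcal H$. Fix a user in a large cluster, with reward $f$, an $\varepsilon$-optimal policy $h\in\mathcal H$, and $n$ rounds in Line 7. The loss of an arm is the indicator that it would lose a duel against $x_{t,2}$. These losses can be drawn before $x_{t,1}$, so the guarantee applies.

By symmetry, the expected loss of $x_{t,1}$ is $1/2$. The function $\mu$ is $1/4$-Lipschitz, and $\mu(-z)\le\frac12-\frac z6$ on $[0,2]$. So the expected loss of $h$ is
$$\mathbb E\,\mu\big(f(x_{t,2})-f(h(\mathcal X_t))\big)\le\frac12-\frac16\,\mathbb E\big[f(x_t^*)-f(x_{t,2})\big]+\frac\varepsilon4 .$$
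The two arms have the same law, so this user's regret is at most $24\sqrt{nK\ln|\mathcal H|}+3\varepsilon n$. Summing over users with the Cauchy–Schwarz inequality completes the proof. ∎

## B. Proofs of Proposition 4.2 and Theorem 4.3

### B.1 Proof of Proposition 4.2

For a duel between $x$ and $x'$, we have $\mathbb E[y\mid x,x']=\phi(H+\tau\langle\theta,x-x'\rangle)$. Here $\phi(z)=\tanh(z/2)$ and $H=(\chi_\theta(x)-\chi_\theta(x'))/16$.

Since $\|\theta\|_1\ge3$, the variable $H$ is independent of $(x_i,x_l,x_i',x_l')$ for all $i,l$. A Taylor expansion around $H$ gives
$$\mathbb E[y(x_i-x_i')]=\tfrac12\tau\theta_i\,\mathbb E\phi'(H)+O(\tau^2d^2).$$
We have $\phi'(H)\ge0.49$ and $\tau d^2=o(1)$. These $d$ queries, answered within $\tau/20$, therefore determine $\theta$. This gives the learner. By Hoeffding's inequality, $O(S\log(dT))$ duels answer all the queries with probability $1-1/T$. Exploring and then committing, per user or per cluster, gives the first two regret bounds.

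For the third bound, note that distinct nonzero parities are independent. The bounded statistic $y(\chi_{\theta'}(x)-\chi_{\theta'}(x'))$ thus has mean $\tanh(1/16)+o(1)$ if $\theta'=\theta$, and mean $o(1)$ otherwise. So $O(\log(mT))$ duels select a user's function among $m$ candidates with probability $1-1/T$. ∎

### B.2 Auxiliary Lemmas

We first generate duel outcomes from noisy parities. For signs $z,z'$ and complex $w$ with $|w|\le1/8$, define
$$\Phi_{z,z'}(w)=\sum_{e,e'\in\{\pm1\}}\frac{(1+2ze)(1+2z'e')}{4}\;\mu\Big(\frac{e-e'}{16}+w\Big).$$
The coefficients sum to $1$, and their absolute values sum to $4$. We have $|\mu'|\le1/4$ on the real line and $|\mu'|\le1/2$ on the complex unit disc. It follows that
$$\Phi_{z,z'}(w)\in[\tfrac14,\tfrac34]\ \text{ for real }w,\qquad|\Phi_{z,z'}(w)-\Phi_{z,z'}(0)|\le2|w| . \tag{3}$$

Let $(x,z)$ and $(x',z')$ be independent noisy parity samples for $\theta$. Given $x$, the expectation of $(1+2ze)/2$ is the indicator of $e=\chi_\theta(x)$. Hence, when $\tau d\le1/8$,
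$$\mathbb E\big[\Phi_{z,z'}(\tau\langle\theta,x-x'\rangle)\mid x,x'\big]=\mu\big(f_\theta(x)-f_\theta(x')\big). \tag{4}$$

Fix any sequence $(x_t,z_t,x_t',z_t')_{t\le N}$. Let $\mathsf W_\theta$ be the law of independent signs $y_1,\dots,y_N$ with
$$\mathbb P(y_t=1)=\Phi_{z_t,z_t'}(\tau\langle\theta,x_t-x_t'\rangle).$$
The next lemma samples from this law while reading only $r$ coordinates of $\theta$. Let $\mathcal J$ be the family of nonempty subsets of $[d]$ of size at most $r$, where $1\le r\le d$. Note that $|\mathcal J|\le d^r$.

**Lemma B.1.** *Suppose $\beta:=64\,d^{r+1}\tau\sqrt{(r+1)N}\le1/2$. There is a sampler that receives the sequence, a set $J\in\mathcal J$ and the coordinates $\theta_J$, and runs in expected time $\mathrm{poly}(d^r,2^r,N)$. For every $\theta\in\{0,1\}^d$, if $J$ is uniform on $\mathcal J$, its output is within total variation distance $2\beta^{r+1}$ of $\mathsf W_\theta$.*

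*Proof.* Put $q=r+1$ and $R=1/(16d\tau\sqrt{qN})$, so that $R=4d^r/\beta\ge8$. Expectations and norms in this proof are under $\mathsf W_0$. Let $L_\theta=\mathsf W_\theta/\mathsf W_0$. The same product formula defines $L_\theta$ as an analytic function on the complex polydisc $\|\theta\|_\infty\le R$.

*Bounding the likelihood ratio.* On the polydisc, $L_\theta=\prod_t(1+Z_t)$, where the $Z_t$ are independent with mean zero. By (3),
$$|Z_t|\le8\tau dR=\frac1{2\sqrt{qN}}=:\kappa .$$
We have $|1+Z_t|^2\le\exp(2\operatorname{Re}Z_t+\kappa^2)$. Hoeffding's lemma then gives $\mathbb E|1+Z_t|^q\le e^{q^2\kappa^2}$. Therefore $\|L_\theta\|_q\le e^{1/4}\le2$.

*Expanding in $\theta$.* On $\{0,1\}^d$, write
$$L_\theta=1+\sum_{J\ne\emptyset}c_J\,\theta^J,\qquad\theta^J=\prod_{i\in J}\theta_i,\qquad c_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}L_{\mathbf 1_I}.$$
Each $c_J$ is a function of $y$ with mean zero, because each $L_{\mathbf 1_I}$ has mean one.

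By the Schwarz lemma, an analytic vector-valued function $F$ with norm at most $A$ on a disc of radius $R$ satisfies $\|F(1)-F(0)\|\le2A/R$. Applying this to each coordinate of $J$ in turn gives $\|c_J\|_q\le2(2/R)^{|J|}$. Consequently,
$$\sum_{|J|>r}\|c_J\|_1\le2\sum_{i>r}(\beta/2)^i\le\beta^{q},\qquad \big\||\mathcal J|\,c_J\big\|_q\le\beta\quad(J\in\mathcal J). \tag{5}$$

*The sampler.* Let $\bar c_J$ be $|\mathcal J|c_J$ clipped to $[-1,1]$. By (5),
$$\big\|\bar c_J-|\mathcal J|c_J\big\|_1\le\mathbb E\big||\mathcal J|c_J\big|^q\le\beta^q .$$
In particular, $|\mathbb E\bar c_J|\le\beta^q$.

The sampler draws $y\sim\mathsf W_0$ and accepts it with probability $(1+\theta^J\bar c_J(y))/2$, repeating until it accepts. Each trial succeeds with probability at least $3/8$, and $c_J(y)$ is a sum of at most $2^r$ explicit products. This gives the running time.

The output density is within $\beta^q$ of $1+\theta^J\bar c_J$ in $L^1$. It is therefore within $2\beta^q$ of $1+|\mathcal J|\theta^Jc_J$. Averaging over $J\in\mathcal J$ and using (5), it is within $3\beta^q$ of $L_\theta$ in $L^1$. Total variation distance is half the $L^1$ distance. ∎

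We also need a linear code $\mathcal C\subseteq\mathbb F_2^d$, of size at most $(2d)^r$, in which any $r$ coordinates of a uniform codeword are uniform. The construction is standard (Alon et al., 1986). Evaluate the polynomials of degree less than $r$ over $\mathbb F_{2^{\lceil\log_2d\rceil}}$ at $d$ distinct points, and apply a fixed nonzero $\mathbb F_2$-linear functional to each value.

The next lemma creates a random member of the coset $s+\mathcal C$, a few of whose coordinates are known even though $s$ is not.

**Lemma B.2.** *Given $J\in\mathcal J$ and a stream of noisy parity samples for an unknown $s$, one can define a random vector $\theta$ with three properties.*

1. *For all $s$ and $J$, the vector $\theta$ is uniform on $s+\mathcal C$.*
2. *The coordinates $\theta_J$ are known.*
3. *Independent noisy parity samples for $\theta$ can be produced in expected time $2^r\mathrm{poly}(d)$ each.*

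*On a stream of null samples, the same procedure produces null samples.*

*Proof.* We work over $\mathbb F_2$. Restriction to $J$ maps $\mathcal C$ onto $\mathbb F_2^J$. Let $E:\mathbb F_2^J\to\mathcal C$ be a linear right inverse of this map. Draw $g$ uniformly from $\mathbb F_2^J$, and draw $c$ uniformly from the codewords with $c_J=0$. Set
$$\theta=s+c+E(g+s_J).$$
Then $\theta_J=g$. Since $g+s_J$ is uniform, $c+E(g+s_J)$ is uniform on $\mathcal C$. This proves the first two properties.

We can write $\theta=As+b$, where $As=s+Es_J$ and $b=c+Eg$. Both $A$ and $b$ are known, and $A$ has rank at least $d-r$. Read samples $(a,z)$ until $a$ lies in the image of $A^\top$. This takes at most $2^r$ samples on average. Choose $x$ uniformly subject to $A^\top x=a$, and output $(x,z\chi_b(x))$.

The vector $x$ is uniform, and $\chi_\theta(x)=\chi_s(a)\chi_b(x)$. The output is therefore a noisy parity sample for $\theta$. If $z$ is an independent uniform sign, then so is the output sign. ∎

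### B.3 Proof of Theorem 4.3

*Parameters.* In setting (a), take $r=\lceil4C/\nu\rceil$ and $d=\lfloor m^{1/r}/2\rfloor$. In setting (b), take $d=\lceil(\log S)^{3/c}\rceil$ and $r=\lfloor\log m/\log(2d)\rfloor$. For small $c'$ and large $S$, both choices satisfy
$$1\le r\le d,\qquad(2d)^r\le m\le S^{\nu/10},\qquad u\le S^{\nu r/4}.$$

Since $r_t\ge0$, we may assume $T\le uS^{1-\nu}$. Let $N=\lceil6T/u+\log_2(uS)\rceil$, which is at most $7S^{1-\nu}$ for large $S$. A binomial variable $X$ satisfies $\mathbb P(X\ge N)\le2^{-N}$ whenever $N\ge6\,\mathbb EX$. So with probability at least $1-1/S$, no user arrives more than $N$ times.

Since $d^{r+1}\le m^2\le S^{\nu/5}$, the parameter of Lemma B.1 satisfies $\beta\le S^{-\nu/4}$ for large $S$. Hence
$$u\beta^{r+1}\le S^{-\nu/4}=o(1). \tag{6}$$

*The random instance.* Draw $s$ uniformly, and give each user an independent uniform $\theta\in s+\mathcal C$. There are at most $m$ clusters. The coset contains a vector of weight less than $3$ with probability at most $md^22^{-d}=o(1)$. It therefore suffices to bound the average regret over this distribution.

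*The distinguisher.* Given a stream of samples, prepare $N$ rounds for each user as follows.

1. Draw $J$ uniformly from $\mathcal J$.
2. Use Lemma B.2 to obtain $\theta_J$ and $2N$ samples, arranged as $(x_t,z_t,x_t',z_t')_{t\le N}$.
3. Use Lemma B.1 to obtain $y_1,\dots,y_N$.

Draw the arrivals and run the bandit algorithm, using each user's prepared rounds in order. Reject if a user runs out of rounds. From now on, $t$ denotes global time.

The algorithm sees the slate $\{x_t,x_t'\}$, and never sees $z_t$ or $z_t'$. It receives $y_t$ for the duel $(x_t,x_t')$, and $-y_t$ for the reversed duel. It receives a fair coin if it chooses the same arm twice.

Let $A_t=1$ if it chooses $x_t$ twice, $A_t=-1$ if it chooses $x_t'$ twice, and $A_t=0$ otherwise. The distinguisher accepts with probability $\frac12+\frac Z4$, where
$$Z=\frac1T\sum_{t}A_t(z_t-z_t')\in[-2,2].$$

*Ideal experiments.* On a null stream, define each user's $\theta$ by the formula of Lemma B.2 with an independent dummy $s$. On either stream, given $s$ and $\theta$, the set $J$ is uniform and independent of the user's samples. So Lemma B.1 and (6) allow us to replace each user's outcomes by an exact draw from $\mathsf W_\theta$. We also remove the limit of $N$ rounds. These two changes alter the acceptance probability by $o(1)$.

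In the resulting ideal experiments, the rounds are independent given the users' parameters. On a null stream, $z_t$ and $z_t'$ are then uniform and independent of $A_t$, so $\mathbb EZ=0$. On a parity stream, (4) shows that the algorithm faces exactly the random instance. In that case $\mathbb EZ=\Delta/2$, where
$$\Delta=\frac1T\sum_t\mathbb E\big[A_t\big(\chi_{\theta}(x_t)-\chi_{\theta}(x_t')\big)\big]$$
and $\theta$ denotes the parameter of user $i_t$. The distinguisher therefore has advantage at least $\Delta/8-o(1)$.

*Running time.* The expected time of the distinguisher is $S^{O(1)}=d^{O(1)}$ in setting (a). It is $S^{O(\log S)}=2^{o(d^c)}$ in setting (b). Stopping after $S$ times this bound changes the advantage by $o(1)$. So does computing with $\mathrm{polylog}\,S$ bits of precision. The hardness of LPN now gives $\Delta\le o(1)$.

*Regret.* With two arms,
$$r_t=|f_\theta(x_t)-f_\theta(x_t')|-A_t\big(f_\theta(x_t)-f_\theta(x_t')\big).$$
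For $\theta\ne0$ we have $\mathbb E|\chi_\theta(x_t)-\chi_\theta(x_t')|=1$. The linear term of $f_\theta$ changes $r_t$ by at most $2\tau d$. The average regret is therefore at least
$$T\Big(\frac{1-2^{-d}-\Delta}{16}-2\tau d\Big)\ge\frac{1-o(1)}{16}\,T .\qquad∎$$

## C. Proof of Theorem 4.4

Let $U$ be the uniform law on $\{\pm1\}^W$. A *halfspace* is a set $\{g:L(g)<c\}$, where $L(g)=\sum_\omega L_\omega(g(\omega))$.

**Lemma C.1.** *Let $P$ be a law on $\{\pm1\}^W$ under which each coordinate is uniform. Suppose the coordinates split into independent blocks of size at most $N$. Then $P(E)^N\le N\,U(E)$ for every halfspace $E$.*

*Proof.* Draw $g_1,\dots,g_N$ independently from $P$. For $a\in[N]$, define $\tilde g_a$ by taking the $l$-th coordinate of each block from $g_{a+l}$, with indices modulo $N$.

Different coordinates of $\tilde g_a$ come from different draws or different blocks. Hence $\tilde g_a\sim U$. Each coordinate of each draw is used exactly once, so $\sum_aL(\tilde g_a)=\sum_aL(g_a)$. If every $g_a$ lies in $E$, then some $\tilde g_a$ lies in $E$. A union bound finishes the proof. ∎

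**Proof of Theorem 4.4.** Draw independent uniform tables $g_1,\dots,g_M,g^*$. Let
$$\mathcal G=\{g_1,\dots,g_M,g^*,-g^*\},$$
with ties broken in this order. Give user $i$ the table $s_ig^*$, where the $s_i$ are independent uniform signs.

Draw the arrivals, contexts $\omega_t$ and outcomes in advance. The outcome of the duel between $(\omega_t,+)$ and $(\omega_t,-)$ is $y_t=s_{i_t}g^*(\omega_t)e_t$. Here the $e_t$ are independent signs with $\mathbb P(e_t=1)=\mu(1)$.

With probability at least $0.98$, the contexts are distinct and no user arrives more than $N$ times. Condition on such arrivals and contexts. The vector $y$ is then uniform and independent of $(s,e)$. Given $y$, we have $g^*(\omega_t)=s_{i_t}e_ty_t$. So the conditional laws of $g^*$ and $-g^*$ satisfy the hypothesis of Lemma C.1. The blocks are the contexts of each user, together with a singleton for each unseen context.

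*The decoys meet every large halfspace.* There are at most $2^{W^2}$ halfspaces in $\{\pm1\}^W$. One with $U(E)\ge M^{-1/2}$ misses all of $g_1,\dots,g_M$ with probability at most $e^{-\sqrt M}$. Since $N\ge\ln(100T)$, the hypothesis gives $M\ge(100T)^{11}$. Hence, with probability at least $0.99$, every such halfspace contains one of $g_1,\dots,g_M$.

*The oracle rarely returns the truth.* Consider the *decoy run*, in which the oracle minimizes over $g_1,\dots,g_M$ only. Fix $y$, the coins of the algorithm, and the fair coins returned for duels between equal arms. Also fix decoys with the property just established. This determines all queries of the decoy run.

For each query $L$, the halfspace $E=\{g:L(g)<\min_aL(g_a)\}$ contains no decoy, so $U(E)<M^{-1/2}$. By Lemma C.1 and $N^{1/N}\le2$, the probability that $g^*$ or $-g^*$ lies in one of these halfspaces is at most
$$2Q\,(NM^{-1/2})^{1/N}\le4Q\,M^{-1/(2N)}\le0.01 .$$
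Outside this event, the real run and the decoy run coincide. Including the chance of unsuitable decoys, the two runs differ with probability at most $0.02$.

*Regret.* In the decoy run, the sign $g^*(\omega_t)$ is uniform and independent of everything the algorithm has seen before acting in round $t$. Each round therefore has expected regret $1$. Since $0\le r_t\le2$, the real run has average regret at least
$$0.98\,(1-2\cdot0.02)\,T\ge0.9\,T .$$
Some fixed class and partition attain at least this average. ∎
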